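# Rational iterations for the matrix sign function improve toward the diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for a fixed odd sum $m+n$, the error of the best type $(m,n)$ approximation to the sign function on a symmetric real compact set is strictly increasing in $|m-n|$. In particular, Zolotarev's functions and their reciprocals are more accurate than all other rational functions, real or complex, with the same sum of degrees. An analogous ordering holds for the relative approximation of every nonrational Stieltjes function.

## 1. Introduction

The sign of a matrix with no imaginary eigenvalues is usually computed by applying a sequence of rational functions which drive the eigenvalues to $\pm1$ [13]. Greco, Iannazzo and Poloni [12] measured the cost of such a function by the sum of the degrees of its numerator and denominator. They proved that local convergence of order $s>1$ costs at least $2s-1$. They also proved that exactly $2s$ functions attain this bound: one function $\varphi_{mn}$ for each splitting $m+n=2s-1$. These are the Padé iterations of Kenney and Laub [14] and their reciprocals.

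That theorem ends in a tie among $2s$ splittings. We ask how they compare when the eigenvalues are not close to $\pm1$, and whether the answer depends on where the eigenvalues are.

A function is of *type* $(m,n)$ if it equals $a/b$ for complex polynomials with $\deg a\le m$ and $\deg b\le n$. For a nonempty compact set $K\subset(0,\infty)$, let
$$
E_{mn}(K)=\inf_{\varphi\text{ of type }(m,n)}\ \max_{z\in K\cup(-K)}|\varphi(z)-\operatorname{sign}(z)| .
$$
This is the smallest worst-case error of one step, in the spectral norm, over the Hermitian matrices whose singular values lie in $K$.

For $K=[\delta,1]$ the individual types have been much studied. Zolotarev solved the problem for the principal types, those with $|m-n|=1$ (see [1]), and Nakatsukasa and Freund [16] built iterations from his solution. Type $(3,0)$ gives the scaled Newton–Schulz iteration of Chen and Chow [7], and type $(2s-1,0)$ gives the Polar Express [2]. Gawlik [10] considered all types, for $p$th roots as well. He showed that the best approximants tend to the Padé ones as $\delta\to1$ and computed the leading term of the error, which permits a comparison of the types on very short intervals. In the related third problem of Zolotarev, the best splitting of a given sum of degrees depends on the geometry [3, 15].

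For the sign function, the whole ranking turns out to be independent of $K$.

**Theorem 1.** *Let $s\ge1$ and let $K\subset(0,\infty)$ be a compact set with at least $s+1$ points. Then $E_{mn}(K)=E_{nm}(K)$ and*
$$
0<E_{s,s-1}(K)<E_{s+1,s-2}(K)<\dots<E_{2s-1,0}(K).
$$
*For $m+n=2s-1$ the infimum $E_{mn}(K)$ is attained by a unique function $\zeta_{mn}$, which is real and odd. Raising the sum of the degrees to $2s$ gains nothing: $E_{m+1,n}(K)=E_{mn}(K)$ if $m>n$, and $E_{ss}(K)=E_{s,s-1}(K)$.*

Thus exactly two rational functions of cost at most $2s-1$ have the least error, namely $\zeta_{s,s-1}$ and a multiple of its reciprocal. On an interval, $\zeta_{s,s-1}$ is Zolotarev's function. The statement about complex coefficients is not automatic, since they can improve the approximation of other real functions [17].

We also determine all the inequalities between types of odd cost which do not depend on $K$.

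**Theorem 2.** *Let $m+n$ and $m'+n'$ be odd. Then $E_{mn}(K)\le E_{m'n'}(K)$ for every $K$ if and only if $m+n\ge m'+n'$ and $\min(m,n)\ge\min(m',n')$.*

Both results rest on a property of the *Stieltjes functions*
$$
f(x)=c_0+\int_{[0,\infty)}\frac{d\sigma(t)}{x+t},\qquad c_0\ge0,\quad \sigma\ge0,\quad \int\frac{d\sigma(t)}{1+t}<\infty .
$$
Such a function is nonrational when $\sigma$ has infinite support. Examples are $x^{-\alpha}$ for $0<\alpha<1$, and $\log(1+x)/x$. For a positive function $f$, let $\varepsilon_{kl}(f,K)$ be the infimum of $\max_K|1-r/f|$ over the functions $r$ of type $(k,l)$.

**Theorem 3.** *Let $f$ be a nonrational Stieltjes function, and let $s$ and $K$ be as in Theorem 1. The $s$ errors $\varepsilon_{kl}=\varepsilon_{kl}(f,K)$ with $k+l=s-1$ are positive and strictly increasing in $|k-l+\frac12|$, that is,*
$$
\varepsilon_{s-1,0}>\varepsilon_{0,s-1}>\varepsilon_{s-2,1}>\varepsilon_{1,s-2}>\cdots. \tag{1}
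$$
*Each of them is attained by a unique function, which is real.*

The privileged role of the diagonal in the Padé table of a Stieltjes function is classical [11, 19]. For best approximations and interpolants of these functions see [4, 5, 6]. The usual tool is the extremal property of orthogonal polynomials. It readily compares two types on the same side of the diagonal, that is, every second term of (1), and we claim no novelty for that comparison. Consecutive terms of (1) lie on opposite sides and involve polynomials orthogonal for two different measures. To our knowledge their interlacing is new. It is also what excludes complex competitors in Theorem 1.

The ranking persists under iteration. Start from an interval, and at each step apply the best function of type $(m,n)$ for the current interval, as in [2, 16]. The errors then obey $\epsilon_{j+1}=E_{mn}([1-\epsilon_j,1+\epsilon_j])$. The right-hand side is nondecreasing in $\epsilon_j$, so by induction the strict inequalities of Theorem 1 hold after every step. The same argument, applied to [10, eq. (3.14)] with Theorem 3, ranks all the minimax iterations of a given order for the $p$th root.

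Two limitations should be noted. The symmetry of the set cannot be dropped: on $\{-1,1,2,3\}$ a cubic reproduces the sign function exactly, and no function of type $(2,1)$ does. Moreover, the sum of the degrees does not distinguish matrix products from inversions, so polynomials may still be preferable when inversions are expensive.

We shall use three known facts. By a *Jacobi matrix* we mean a real symmetric positive definite tridiagonal matrix with negative entries next to the diagonal. A matrix is *totally nonnegative* if all its minors are nonnegative. We write $T+x$ for $T+xI$, and $e_j$ for the coordinate vectors.

**F1.** If $f$ is a nonrational Stieltjes function, so is $1/(xf(x))$ [18, Ch. 7].

**F2.** The inverse of a Jacobi matrix is totally nonnegative. Its entries have the form $\alpha_{\min(i,j)}\beta_{\max(i,j)}$, where $\alpha_i,\beta_i>0$ and $\alpha_i/\beta_i$ is strictly increasing [9, Ch. II].

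**F3.** A finite sum $\sum_j w_j/(x+t_j)$, with $w_j>0$ and distinct $t_j>0$, equals $w\,e_1^T(S+x)^{-1}e_1$, where $w=\sum_j w_j$ and $S$ is a Jacobi matrix with eigenvalues $t_j$. (The matrix $S$ is produced by the Lanczos process.)

## 2. Proof of Theorem 3

We first express the best error on $s+1$ points through the norm of a matrix with positive entries, and reduce a general $K$ to this case. These steps follow the eigenvalue form of the Remez algorithm (see [8]). Then we show that the matrix grows entrywise along (1). To do so, we realize $f$ and $1/f$ on the symmetric and antisymmetric vectors of one Jacobi matrix, in the spirit of the symmetric strings of [9], and use total nonnegativity.

For $0\le\epsilon<1$, the map $v\mapsto(1-\epsilon^2)/v$ preserves the disk $|v-1|\le\epsilon$. A suitable constant has relative error less than $1$, so $\varepsilon_{kl}(f,K)=\varepsilon_{lk}(1/f,K)$. For $0\le n\le s-1$, put $\ell=\lfloor n/2\rfloor$, and let $u_n=f$ for even $n$ and $u_n=1/f$ for odd $n$. The terms of (1) are then, in order,
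$$
\eta_n=\varepsilon_{s-1-\ell,\ell}(u_n,K),\qquad n=0,\dots,s-1 .
$$

A *reference* is a set $X=\{x_0<\dots<x_s\}\subset(0,\infty)$. Given $X$, define
$$
\gamma_i=\prod_{j\ne i}|x_i-x_j|^{-1},\qquad \langle g\rangle=\sum_{i=0}^s(-1)^i\gamma_i\,g(x_i),\qquad \Omega(t)=\prod_{i=0}^s(t+x_i).
$$
Since $(-1)^s\langle g\rangle$ is the divided difference of $g$ on $X$, for a polynomial $p$ and $t\ge0$ we have
$$
\langle p\rangle=0\quad(\deg p<s),\qquad \Big\langle\frac{p(x)}{x+t}\Big\rangle=\frac{p(-t)}{\Omega(t)}\quad(\deg p\le s). \tag{2}
$$
On the polynomials $b$ of degree at most $\ell$, consider the Hermitian forms
$$
N_n(b)=(-1)^n\langle u_n|b|^2\rangle,\qquad D_n(b)=\sum_{i=0}^s\gamma_iu_n(x_i)|b(x_i)|^2 .
$$
Let $\tau$ be the measure representing $1/(xf)$, given by F1. By (2),
$$
N_n(b)=\int\frac{|b(-t)|^2\,d\sigma(t)}{\Omega(t)}\quad(n\text{ even}),\qquad
N_n(b)=\int\frac{|b(-t)|^2\,t\,d\tau(t)}{\Omega(t)}\quad(n\text{ odd}). \tag{3}
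$$
Hence $N_n$ is positive definite. Let $p_0,\dots,p_\ell$ be its orthonormal polynomials, with positive leading coefficients. By (3) their zeros are negative, so they are positive on $(0,\infty)$. Put
$$
h_n(X)=\min_{b\neq0}\frac{N_n(b)}{D_n(b)},\qquad \kappa_n(x,y)=\sqrt{u_n(x)u_n(y)}\,\sum_{j=0}^{\ell}p_j(x)p_j(y).
$$
Finally, let $B_n$ be the matrix with the positive entries $\sqrt{\gamma_i\gamma_j}\,\kappa_n(x_i,x_j)$, where $i$ runs over the even and $j$ over the odd indices in $\{0,\dots,s\}$.

**Lemma 4.** *The minimizer of $N_n/D_n$ is unique up to a factor and can be chosen positive on $(0,\infty)$. Moreover,*
$$
h_n(X)^{-2}=1+4\|B_n\|_2^2 . \tag{4}
$$

*Proof.* Let $V_n$ be the $(s+1)\times(\ell+1)$ matrix with entries $\sqrt{\gamma_iu_n(x_i)}\,p_j(x_i)$. Then $M=V_n^TV_n$ is the matrix of $D_n$ in the basis $(p_j)$, and $1/h_n(X)$ is its largest eigenvalue. The entries of $M$ are positive, so Perron's theorem gives the first assertion.

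With $J=\operatorname{diag}((-1)^i)$, orthonormality reads $V_n^TJV_n=(-1)^nI$. Let $V_+$ consist of the rows of $V_n$ with $i\equiv n \pmod 2$, and $V_-$ of the others. Then $V_\pm^TV_\pm=(M\pm I)/2$, and $B_n$ is $V_+V_-^T$ or its transpose. Thus $\|B_n\|_2^2$ is the largest eigenvalue of $V_+^TV_+V_-^TV_-=(M^2-I)/4$. $\square$

**Lemma 5.** *We have $\eta_n=\max_{X\subset K}h_n(X)$. The best approximant to $u_n$ of type $(s-1-\ell,\ell)$ is unique and real. On a maximizing reference its relative error takes the values $(-1)^{n+i}\eta_n$.*

*Proof.* For any reference $X$, let $h=h_n(X)$ and let $b$ be a positive minimizer. Let $a$ be the polynomial of degree at most $s$ such that
$$
a(x_i)=u_n(x_i)b(x_i)\bigl(1-(-1)^{n+i}h\bigr).
$$
The eigenvalue equation for $b$ says that $\langle aq\rangle=0$ whenever $\deg q\le\ell$. Since $\langle\cdot\rangle$ does not vanish on polynomials of degree exactly $s$, this forces $\deg a\le s-1-\ell$. So $a/b$ has the required type, and its relative error $\rho=1-a/(u_nb)$ satisfies $\rho(x_i)=(-1)^{n+i}h$.

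The function $h_n(X)$ is continuous and positive. It tends to $0$ when two points of $X$ merge within a compact subset of $(0,\infty)$, because $N_n(1)$ stays bounded by (3) while $D_n(1)\to\infty$. It therefore attains its maximum over the references in $K$. From now on let $X$ be a maximizer.

Suppose that $|\rho(y)|>h$ for some $y\in K$. Exchanging $y$ for a suitable point of $X$ gives a reference $X'$ on which $\rho$ alternates in sign and $|\rho|\ge h$. Construct $\tilde a,\tilde b,\tilde\rho$ from $X'$ as above. On $X'$ we have $|\tilde\rho|=h_n(X')\le h$, so
$$
\rho-\tilde\rho=\frac{\tilde ab-a\tilde b}{u_nb\tilde b}
$$
alternates weakly on $X'$ and is nonzero at $y$. The divided difference of $\tilde ab-a\tilde b$ on $X'$ is then nonzero, although this polynomial has degree less than $s$. This contradiction shows that $\max_K|\rho|=h$.

Conversely, let $a/b$ now be any complex function of type $(s-1-\ell,\ell)$, in lowest terms, whose relative error $\rho$ satisfies $|\rho|\le\epsilon$ on $K$. By (2), $\langle a\bar b\rangle=0$, and so
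$$
hD_n(b)\le N_n(b)=\sum_i(-1)^{n+i}\rho(x_i)\,\gamma_iu_n(x_i)|b(x_i)|^2\le\epsilon D_n(b).
$$
Hence $\epsilon\ge h$. If $\epsilon=h$, then $b$ is a minimizer and $\rho(x_i)=(-1)^{n+i}h$ for all $i$. By Lemma 4 this determines $a/b$. $\square$

The point of (4) is that it involves $\kappa_n(x,y)$ only for *distinct* points $x,y\in X$. The next lemma uses this in an essential way.

**Lemma 6.** *Let $T$ be a Jacobi matrix of order $d$, let $G=\Omega(T)^{-1}$, and let $\Lambda$ be a set of $n+1$ consecutive indices, where $1\le n\le s-1$. For distinct $x,y\in X$, put $\psi=(T+x)^{-1}e_1$ and $\chi=(T+y)^{-1}e_d$. Then*
$$
(-1)^n\,\chi_\Lambda^T\,(G_{\Lambda\Lambda})^{-1}\,\psi_\Lambda>0 .
$$

*Proof.* Write $G_t=(T+t)^{-1}$. Since $x\neq y$, we have $G=G_xHG_y$, where $H$ is a product of $s-1$ matrices $G_t$ with $t\in X$. By F2, $H$ is totally nonnegative, and
$$
(G_x)_{ij}=\alpha_{\min(i,j)}\psi_{\max(i,j)},\qquad (G_y)_{ij}=\chi_{\min(i,j)}\beta_{\max(i,j)} .
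$$
Here all four vectors are positive, $\alpha_i/\psi_i$ is strictly increasing, and $\beta_i/\chi_i$ is strictly decreasing.

Let $Y=\operatorname{diag}(\psi_\Lambda)^{-1}G_{\Lambda\Lambda}\operatorname{diag}(\chi_\Lambda)^{-1}$, and let $\nabla$ be the $n\times(n+1)$ forward difference matrix. Then
$$
\det(\nabla Y\nabla^T)=\det Y\cdot\mathbf 1^TY^{-1}\mathbf 1=\det Y\cdot\chi_\Lambda^T(G_{\Lambda\Lambda})^{-1}\psi_\Lambda .
$$
To see the first equality, put the row $e_1^T$ on top of $\nabla$. The resulting matrix $U$ satisfies $\det U=1$ and $U\mathbf 1=e_1$, and Cramer's rule for the $(1,1)$ entry of $(UYU^T)^{-1}$ gives the claim. As $\det Y>0$, it remains to prove that $\det(-\nabla Y\nabla^T)>0$.

Let $\Lambda=\{q,\dots,q+n\}$. We have $-\nabla Y\nabla^T=LHR^T$, where, for $q\le i<q+n$ and $1\le j\le d$,
$$
L_{ij}=\frac{(G_x)_{i+1,j}}{\psi_{i+1}}-\frac{(G_x)_{ij}}{\psi_i}
=\begin{cases}\Big(\dfrac{\alpha_{i+1}}{\psi_{i+1}}-\dfrac{\alpha_i}{\psi_i}\Big)\psi_j,&j>i,\\[1ex]0,&j\le i,\end{cases}
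$$
$$
R_{ij}=\frac{(G_y)_{ij}}{\chi_i}-\frac{(G_y)_{i+1,j}}{\chi_{i+1}}
=\begin{cases}0,&j>i,\\[1ex]\Big(\dfrac{\beta_i}{\chi_i}-\dfrac{\beta_{i+1}}{\chi_{i+1}}\Big)\chi_j,&j\le i.\end{cases}
$$
Up to positive scalings of rows and columns, $L$ and $R$ are submatrices of triangular matrices of ones. They are therefore totally nonnegative.

Put $\Lambda_\nu=\Lambda\setminus\{q+\nu\}$. The columns $\Lambda_0$ of $L$, and the columns $\Lambda_n$ of $R$, form triangular matrices with positive diagonal. By the Cauchy–Binet formula, it suffices to show that $\det H_{\Lambda_0\Lambda_n}>0$.

The inverse of $(G_t)_{\Lambda\Lambda}$ is a Schur complement of $T+t$, and differs from $(T+t)_{\Lambda\Lambda}$ only on the diagonal. Cramer's rule gives
$$
\det (G_t)_{\Lambda_\nu\Lambda_{\nu+1}}=-T_{q+\nu,\,q+\nu+1}\det(G_t)_{\Lambda\Lambda}>0,\qquad 0\le\nu<n .
$$
The matrix $H$ has $s-1\ge n$ factors. In the Cauchy–Binet expansion of $\det H_{\Lambda_0\Lambda_n}$, take the term in which the first $n$ factors pass through $\Lambda_0,\Lambda_1,\dots,\Lambda_n$ and the remaining ones contribute principal minors. This term is positive, and all the others are nonnegative. $\square$

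**Lemma 7.** *For $1\le n\le s-1$ and distinct $x,y\in X$, we have $\kappa_n(x,y)>\kappa_{n-1}(x,y)$.*

*Proof.* We first replace $f$ on $X$ by a rational function. Let $\mathcal C\subset\mathbb R^{s+1}$ be the convex cone generated by the vectors $g(t)=(1/(x_i+t))_i$ with $t>0$. Let $\lambda\ne0$ be a linear functional which is nonnegative on $\mathcal C$. Passing to limits, $\lambda$ is also nonnegative at $g(0)$ and at $\mathbf 1$. Moreover, $\lambda(g(t))$ has only finitely many zeros. Since $\sigma$ has infinite support, $\lambda$ is positive at $(f(x_i))_i$. Thus this vector is an interior point of $\mathcal C$.

It remains in $\mathcal C$ if we subtract small multiples of $\mathbf 1$ and of $g(1),\dots,g(s+1)$. By F3 we may therefore write
$$
f(x)=c+w\,e_1^T(S+x)^{-1}e_1\qquad(x\in X),
$$
with $w>0$ and a Jacobi matrix $S$ of order at least $s+1$. We choose $c=0$ if $n$ is even, and a small $c>0$ if $n$ is odd.

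Next we construct a Jacobi matrix $T$, with indices symmetric about $0$, which commutes with the reflection $j\mapsto-j$. We also construct a symmetric vector $v_+$ and an antisymmetric vector $v_-$. For $x\in X$, let $f_\pm(x)=v_\pm^T(T+x)^{-1}v_\pm$, and let $\psi$ be the leftmost column of $(T+x)^{-1}$.

a) *Even $n$.* Let $S'$ be $S$ without its first row and column, and put $\theta=-S_{12}/\sqrt2$ and $\mu=e_1^T(S'+x)^{-1}e_1$. Then $f=w/(x+S_{11}-2\theta^2\mu)$ on $X$. Let $T$ equal $S'$ on the positive indices and its mirror image on the negative ones, with $T_{00}=S_{11}$ and $T_{0,\pm1}=-\theta$. It acts as $S$ on symmetric vectors and as $S'$ on antisymmetric ones, so it is a Jacobi matrix. With
$$
v_+=\sqrt w\,e_0,\qquad v_-=\frac{\theta}{\sqrt w}(e_{-1}-e_1),
$$
we get, on $X$,
$$
f_+=f,\qquad f_-=\frac{2\theta^2\mu}{w}=\frac{x+S_{11}}w-\frac1f . \tag{5}
$$
The equations for $\psi$ with positive index give $\psi_1=\theta\mu\psi_0$. The one with index $0$ gives $\theta(\psi_{-1}+\psi_1)=(x+S_{11})\psi_0$. Hence $\theta(\psi_{-1}-\psi_1)=w\psi_0/f(x)$, that is,
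$$
\psi^Tv_+=f(x)\,\psi^Tv_- . \tag{6}
$$

b) *Odd $n$.* Put $\theta=w/(2c)$ and $\mu=e_1^T(S+x)^{-1}e_1$, so that $f=c(1+2\theta\mu)$ on $X$. There is now no index $0$. To obtain $T$, place $S$ on the positive indices and its mirror image on the negative ones, and add $\theta(e_{-1}-e_1)(e_{-1}-e_1)^T$. This Jacobi matrix acts as $S$ on symmetric vectors and as $S+2\theta e_1e_1^T$ on antisymmetric ones. With
$$
v_+=\sqrt{w/2}\,(e_{-1}+e_1),\qquad v_-=\frac{\sqrt{w/2}}{c}\,(e_{-1}-e_1),
$$
we get, on $X$,
$$
f_+=f-c,\qquad f_-=\frac{w\mu}{c^2(1+2\theta\mu)}=\frac1c-\frac1f . \tag{7}
$$
The equations with positive index give $\psi_1=\theta\mu(\psi_{-1}-\psi_1)$. Thus $\psi_{-1}+\psi_1=(1+2\theta\mu)(\psi_{-1}-\psi_1)$, and (6) holds again.

In both cases, let $\Lambda$ consist of the $n+1$ central indices. It contains neither of the two extreme indices. Let $n_+$ be the even and $n_-$ the odd member of $\{n-1,n\}$. Since $T$ is tridiagonal with nonzero entries next to the diagonal, the vectors
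$$
p(-T)v_\pm,\qquad \deg p\le\lfloor n_\pm/2\rfloor, \tag{8}
$$
with $p$ real, are exactly the real symmetric and antisymmetric vectors supported on $\Lambda$. The two families are orthogonal with respect to $G=\Omega(T)^{-1}$.

Applying (2) at the eigenvalues of $T$, and then (5) or (7), we find
$$
\bigl(p(-T)v_\pm\bigr)^TG\,\bigl(p(-T)v_\pm\bigr)=\langle f_\pm\,p^2\rangle=N_{n_\pm}(p).
$$
Indeed, the polynomial terms in (5) and (7), multiplied by $p^2$, have degree less than $n$ and are annihilated by $\langle\cdot\rangle$. Inserting the orthonormal polynomials of $N_{n_\pm}$ in (8), we thus obtain a $G$-orthonormal basis $\mathcal B$ of the vectors supported on $\Lambda$. Consequently $(G_{\Lambda\Lambda})^{-1}=\sum_{v\in\mathcal B}v_\Lambda v_\Lambda^T$.

The matrix $p(x)I-p(-T)$ is $T+x$ times a polynomial in $T$ of lower degree, and $(T+x)\psi$ vanishes on $\Lambda$. Hence
$$
\psi^Tp(-T)v_\pm=p(x)\,\psi^Tv_\pm .
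$$
The same holds, with $y$ in place of $x$, for the rightmost column $\chi$ of $(T+y)^{-1}$. Reflecting (6) gives $\chi^Tv_+=-f(y)\,\chi^Tv_-$. Summing over $\mathcal B$, we arrive at
$$
\chi_\Lambda^T(G_{\Lambda\Lambda})^{-1}\psi_\Lambda=\frac{(\psi^Tv_+)(\chi^Tv_+)}{\sqrt{f(x)f(y)}}\,\bigl(\kappa_{n_+}(x,y)-\kappa_{n_-}(x,y)\bigr).
$$
The fraction is positive, and $\kappa_{n_+}-\kappa_{n_-}=(-1)^n(\kappa_n-\kappa_{n-1})$. Lemma 6 completes the proof. $\square$

*Proof of Theorem 3.* Let $1\le n\le s-1$. By Lemma 7, $B_n>B_{n-1}>0$ entrywise, and so $\|B_n\|_2>\|B_{n-1}\|_2$. By (4),
$$
h_n(X)<h_{n-1}(X)\quad\text{for every reference }X. \tag{9}
$$
Choosing $X\subset K$ which maximizes $h_n$, we get from Lemma 5 that $\eta_n=h_n(X)<h_{n-1}(X)\le\eta_{n-1}$. The remaining assertions are contained in Lemma 5, together with the passage to reciprocals for odd $n$. $\square$

## 3. Proofs of Theorems 1 and 2

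Throughout this section $f(x)=x^{-1/2}$, and the results of Section 2 are applied on the set $K^2=\{z^2:z\in K\}$.

*Proof of Theorem 1.* If $m+n\ge1$, a small multiple of $z$ or of $1/z$ has error less than $1$. The map $\varphi\mapsto(1-\epsilon^2)/\varphi$ then shows that $E_{mn}=E_{nm}$, and it carries best approximants to best approximants. So we may assume $m\ge n$.

Let $0\le n\le s-1$ and $m=2s-1-n$, and let $a/b$ be the best approximant to $u_n$ given by Lemma 5. Put
$$
\zeta_{mn}(z)=\frac{z\,a(z^2)}{b(z^2)}\quad(n\text{ even}),\qquad \zeta_{mn}(z)=\frac{a(z^2)}{z\,b(z^2)}\quad(n\text{ odd}). \tag{10}
$$
This is a real odd function of type $(m,n)$, with error $\eta_n$. We show that every other function of type $(m+1,n)$ has a larger error.

Let $A/B$ be of type $(2s-n,n)$, in lowest terms, and let $\rho(z)=1-\operatorname{sign}(z)A(z)/B(z)$ satisfy $|\rho|\le\epsilon$ on $K\cup(-K)$. Choose $z_0<\dots<z_s$ in $K$ such that $X=\{z_i^2\}$ maximizes $h_n$. Write
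$$
B(z)=b_+(z^2)+z\,b_-(z^2),\qquad C(z)=\bar b_+(z^2)-z\,\bar b_-(z^2),
$$
where the bar conjugates the coefficients. As before, let $n_+$ be the even and $n_-$ the odd member of $\{n-1,n\}$, so that $\deg b_\pm\le\lfloor n_\pm/2\rfloor$. If $n=0$, then $b_-=0$ and the terms containing it are omitted. For real $z$,
$$
\frac{(BC)(z)+(BC)(-z)}2=|b_+(z^2)|^2-z^2|b_-(z^2)|^2,
$$
$$
|(BC)(\pm z)|=|B(z)B(-z)|\le|b_+(z^2)|^2+z^2|b_-(z^2)|^2 .
$$

Since $\deg(AC)\le2s$, the odd part of $AC$ is $z\,p(z^2)$ with $\deg p<s$. Hence $\langle p\rangle=0$. Substituting $A=\operatorname{sign}(z)B\,(1-\rho)$ in this identity, we obtain
$$
\begin{aligned}
N_{n_+}(b_+)+N_{n_-}(b_-)&=\sum_{i=0}^s(-1)^i\gamma_i\,\frac{(BC\rho)(z_i)+(BC\rho)(-z_i)}{2z_i}\\
&\le\epsilon\,\bigl(D_{n_+}(b_+)+D_{n_-}(b_-)\bigr).
\end{aligned} \tag{11}
$$
By (9), this implies $\epsilon\ge h_n(X)=\eta_n$.

Suppose that $\epsilon=\eta_n$. Since (9) is strict, the one of $b_\pm$ associated with $n-1$ vanishes, and the other minimizes $N_n/D_n$. By Lemma 4, $B$ is a multiple of the denominator in (10). Then $BC=(-1)^n|B|^2$ on the real line, and equality in (11) forces $\rho(\pm z_i)=(-1)^{n+i}\eta_n$. This determines $A$ at $2s+2$ points, so $A/B=\zeta_{mn}$.

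We have proved that $E_{m+1,n}=E_{mn}=\eta_n$, with a unique minimizer. The chain of inequalities now follows from Theorem 3.

It remains to treat the type $(s,s)$. Neither $f$ nor $1/(xf)$ has a constant term in its Stieltjes representation, so (3), and with it (4), holds for $n=s$ as well. The matrix $V=[V_s\ \ V_{s-1}]$ is square, and $V_s^TJV_{s-1}=0$ by (2). Hence $V^TJV=(-1)^s\operatorname{diag}(I,-I)$, and inverting this relation gives
$$
V_sV_s^T-V_{s-1}V_{s-1}^T=(-1)^sJ .
$$
The right-hand side is diagonal, so $B_s=B_{s-1}$, and $h_s(X)=h_{s-1}(X)$ for every $X$. Inequality (11), with $n=s$ and $X$ maximizing $h_{s-1}$, gives $E_{ss}\ge\eta_{s-1}=E_{s,s-1}$. The opposite inequality is trivial. $\square$

*Proof of Theorem 2.* By symmetry we may assume $m>n$ and $m'>n'$. Write $m+n=2s-1$. If $K$ has at most $s$ points, then all the errors of cost $2s-1$ vanish. Indeed, $K^2$ is then contained in references with two arbitrarily close points, and on these $h_0,\dots,h_{s-1}$ tend to $0$.

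Suppose that $m+n\ge m'+n'$ and $n\ge n'$. By this remark and Theorem 1,
$$
E_{mn}(K)\le E_{m+n-n',\,n'}(K)\le E_{m'n'}(K)
$$
for every $K$. If instead $m+n<m'+n'$, any set of $s+1$ points gives $E_{mn}(K)>0=E_{m'n'}(K)$.

Finally, suppose that $n<n'$. For large $Q$, let
$$
K=\bigcup_{i=0}^{n+1}[Q^i,2Q^i],\qquad W(z)=\prod_{i=0}^{n+1}\frac{z-Q^i}{z+Q^i}.
$$
Then $|W|\le1/3$ on $K$. The function $\frac45(1+W)/(1-W)$ is odd, has type $(n+2,n+1)$, and has error at most $3/5$. Hence $E_{m'n'}(K)\le3/5$. We claim that $E_{mn}(K)>3/5$ if $Q$ is large enough.

Assume the contrary, and let $A$ and $B$ be the numerator and denominator in (10). Then $\frac25|B|\le|A|\le\frac85|B|$ on $K$. For a nonzero polynomial $P=\sum c_jz^j$ of degree at most $m$, define the convex piecewise linear function
$$
M_P(t)=\max_j\,(\log|c_j|+jt).
$$
By equivalence of norms, $M_P(t)$ differs from $\log\max_{[e^t,2e^t]}|P|$ by at most a constant depending only on $m$. Thus $\Phi=M_A-M_B$ is bounded, independently of $Q$, at the $n+2$ points $t=i\log Q$.

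Since $A$ and $B$ have opposite parities, all the slopes of $\Phi$ are odd integers. For large $Q$, therefore, $\Phi$ cannot be monotone between two consecutive points $i\log Q$. It has at least $n+1$ local extrema, and maxima alternate with minima.

Every local maximum of $\Phi$ is a corner of $M_B$. If $z^{j_0}$ is the lowest power occurring in $B$, then $M_B$ has at most $(n-j_0)/2$ corners. There are at least $n/2$ maxima, so $j_0=0$. But then $A$ is odd and $\Phi$ is increasing near $-\infty$. The first extremum is thus a maximum, and there are at least $(n+1)/2$ maxima. This is a contradiction. $\square$
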